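\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Var}{\operatorname{Var}_{\pi}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf A short proof of Hoeffding's inequality for continuous-time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_t$ be a continuous-time Markov chain (CTMC), not necessarily reversible, with invariant distribution $\pi$ and $\mathcal{L}^2(\pi)$-spectral gap $\lambda(Q)$. We give a short, self-contained proof of the known inequality
\[
\mathbb{P}_{\pi}\left(\frac1t\int_0^t g(X_s)\,\dd s-\pi(g)\geq\varepsilon\right)
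\leq\exp\left\{-\frac{\lambda(Q)t\varepsilon^2}{(b-a)^2}\right\}
\]
for $g:E\to[a,b]$ and $t,\varepsilon>0$. Apart from the exponential decay of variance, the proof uses only $1+x\leq e^x$ and the inequalities of Cauchy--Schwarz, Jensen and Markov. It needs no Feynman--Kac generator, no discrete-time Hoeffding inequality and no truncation of the state space. It applies unchanged to jump processes on general state spaces.
\end{abstract}

\section{Introduction}

For independent copies $Y_1,\dots,Y_n$ of a random variable $Y$ with values in $[a,b]$, Hoeffding \cite{Hoeffding} proved that
\[
\mathbb{P}\left(\frac1n\sum_{k=1}^{n}Y_k-\mathbb{E}[Y]\geq\varepsilon\right)
\leq\exp\left\{-\frac{2n\varepsilon^2}{(b-a)^2}\right\},\qquad \varepsilon>0.
\]
The bound holds at every sample size and depends on $Y$ only through its range. In Monte Carlo simulation and in statistics, one wants the same guarantee for samples produced by a Markov process.

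For discrete-time Markov chains (DTMCs), Glynn and Ormoneit \cite{GO} obtained such a bound under uniform ergodicity. Bounds in terms of a spectral gap go back to Gillman \cite{Gillman} and Lezaud \cite{Lezaud}. Le\'on and Perron \cite{LP} found the optimal constant for finite reversible chains. Miasojedow \cite{Mia} and Fan, Jiang and Sun \cite{FJS} carried it over to general chains. Recently, Kachaiev \cite{Kachaiev} shortened the proof by combining an operator factorization, a rank-one resolvent criterion and Hoeffding's lemma.

In continuous time, Wu \cite{Wu} used the Lumer--Phillips theorem to bound the norm of the Feynman--Kac semigroup, and Cattiaux and Guillin \cite{CG} derived explicit deviation bounds from his result. On this basis, Guillin, L\'eonard, Wu and Yao \cite[Theorem 3.1]{GLWY} proved the inequality in the abstract for ergodic Markov processes with a closable Dirichlet form. Theirs is the simplest earlier proof that we know, and the closest to ours. Its discrete-time counterpart is developed in \cite{WW}, and Bernstein-type bounds under a weaker notion of gap appear in \cite{HL,Zhu}. Liu, Liu and Zhou \cite{LLZ} reached the inequality for countable CTMCs by another route. They apply the DTMC bound of \cite{FJS} to skeletons of finite chains and then pass to the limit along collapsed chains. The second step requires the symmetrized $Q$-matrix to be regular.

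This paper gives a simpler proof of the main theorem of \cite{LLZ}, without that requirement. The inequality is not new; the contribution is the argument. We show directly that one step of the skeleton chain, multiplied by an explicit exponential weight, is a contraction of $\mathcal{L}^2(\pi)$. The time integral is an exact average of shifted skeleton sums, so Jensen's inequality transfers the resulting bound to it. It then remains only to let the step size tend to zero in an explicit constant. Remark \ref{rem:compare} says what is borrowed and what is no longer needed.

Section \ref{sec:main} states the theorem, Section \ref{sec:proof} proves it, and Section \ref{sec:jump} treats general state spaces.

\section{Main Results}\label{sec:main}

Let $\{X_t,t\geq0\}$ be an irreducible, positive recurrent CTMC on a countable set $E$ with at least two states. Its $Q$-matrix $Q$ is totally stable and regular, its transition function is $P_t$, and its invariant distribution is $\pi$. On the real Hilbert space $\mathcal{L}^2(\pi)$ we write
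\[
\langle f,h\rangle=\pi(fh),\qquad \|f\|=\pi(f^2)^{1/2},\qquad \Var(f)=\|f\|^2-\pi(f)^2.
\]
The operators $P_t$ form a strongly continuous contraction semigroup on this space. We denote its generator by $\mathcal{A}$ and the domain of $\mathcal{A}$ by $\mathcal{D}(\mathcal{A})$. As in \cite[Chapter 9]{Chen} and \cite{LLZ}, the gap is defined as follows.

\begin{definition}\label{def:gap}
The chain has an $\mathcal{L}^2(\pi)$-spectral gap if
\[
\lambda(Q):=\inf\left\{-\langle\mathcal{A}f,f\rangle:\ f\in\mathcal{D}(\mathcal{A}),\ \|f\|=1,\ \pi(f)=0\right\}>0.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $X_t$ has an $\mathcal{L}^2(\pi)$-spectral gap $\lambda(Q)$, and let $a<b$. For every $g:E\to[a,b]$ and all $t,\varepsilon>0$,
\begin{equation}\label{eq:main}
\mathbb{P}_{\pi}\left(\frac1t\int_0^t g(X_s)\,\dd s-\pi(g)\geq\varepsilon\right)
\leq\exp\left\{-\frac{\lambda(Q)t\varepsilon^2}{(b-a)^2}\right\}.
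\end{equation}
\end{theorem}

\begin{remark}
Theorem 2.1 of \cite{LLZ} assumes in addition that the matrix
$\bar Q(i,j)=\frac12\big(Q(i,j)+\pi(j)Q(j,i)/\pi(i)\big)$ is regular. That assumption serves the truncation used there and is not needed for \eqref{eq:main}.
\end{remark}

Other initial distributions are handled as in \cite[Corollary 2.1]{LLZ}.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, let $A$ be the event in \eqref{eq:main}, and let $\nu$ be a probability distribution with density $h=\dd\nu/\dd\pi$. If $1<p\leq\infty$ and $1/p+1/q=1$, then
\[
\mathbb{P}_{\nu}(A)\leq\|h\|_{\mathcal{L}^p(\pi)}\exp\left\{-\frac{\lambda(Q)t\varepsilon^2}{q(b-a)^2}\right\}.
\]
\end{corollary}

\begin{proof}
Apply H\"older's inequality to $\mathbb{P}_\nu(A)=\mathbb{E}_\pi[h(X_0)\mathbf{1}_A]$.
\end{proof}

\begin{remark}\label{rem:compare}
Our proof borrows three ideas. Writing an exponential moment as a product of one-step operators is standard for DTMCs \cite{Gillman,Lezaud,LP}. Inequality \eqref{eq:lecam} below is Le Cam's comparison of the total variation and Hellinger distances \cite{LeCam}; the same bound on total variation underlies \cite[Section 3]{GLWY}. Applying Jensen's inequality to an average of sums is a device of Hoeffding \cite[Section 5]{Hoeffding}. The combination allows the following parts of earlier proofs to be dropped.

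(i) The proof in \cite{Wu,GLWY} needs the Feynman--Kac operators to form a strongly continuous semigroup, and needs its generator and domain to be identified. It then applies the Lumer--Phillips theorem and takes a Legendre transform. We replace all of this by the one-line estimate \eqref{eq:step} and Jensen's inequality. No perturbed generator or Dirichlet form appears, and no parameter has to be optimized.

(ii) A proof through the sharp DTMC bound has to establish that bound first \cite{FJS,Kachaiev}. This is more than is required. At step size $\delta$, with $\rho=e^{-\lambda(Q)\delta}$, our exponent is $(1+\rho)^2/4$ times the sharp discrete one, and this factor tends to $1$ as $\delta\to0$.

(iii) The proof in \cite{LLZ} also needs the convergence of Riemann sums, of the collapsed chains and of their spectral gaps. We approximate neither the paths nor the state space.
\end{remark}

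The following standard example shows that the constant cannot be improved.

\begin{example}[Two States]
Let $E=\{0,1\}$, $Q(0,1)=Q(1,0)=\lambda/2$ and $g(i)=i$. Then $\lambda(Q)=\lambda$, and the stationary covariance of $g(X_0)$ and $g(X_s)$ is $e^{-\lambda s}/4$. Take $\varepsilon=x/\sqrt t$ and let $t\to\infty$. By the central limit theorem, the left side of \eqref{eq:main} tends to $\mathbb{P}(Z\geq x\sqrt{2\lambda})$, where $Z$ is standard normal. The logarithm of this limit is asymptotic to $-\lambda x^2$ as $x\to\infty$. Hence \eqref{eq:main} fails if $\lambda(Q)$ is replaced by a larger number.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Write $\lambda=\lambda(Q)$. After replacing $g$ by $(g-\pi(g))/(b-a)$ and $\varepsilon$ by $\varepsilon/(b-a)$, we may assume that
\[
\pi(g)=0\qquad\text{and}\qquad |g-c|\leq\tfrac12\ \text{ for some constant }c.
\]
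We must show that $A=\{\int_0^t g(X_s)\,\dd s\geq t\varepsilon\}$ has probability at most $e^{-\lambda t\varepsilon^2}$. Fix an integer $n\geq1$ and put
\[
\delta=\frac tn,\qquad \gamma=\frac{1-e^{-2\lambda\delta}}{2},\qquad V=2\varepsilon g-\varepsilon^2.
\]

The gap enters only through the textbook estimate $\Var(P_\delta u)\leq e^{-2\lambda\delta}\Var(u)$, whose proof we recall. For $u\in\mathcal{D}(\mathcal{A})$, the function $f_s=P_su-\pi(u)$ lies in $\mathcal{D}(\mathcal{A})$ and has mean zero, so
$\frac{\dd}{\dd s}\|f_s\|^2=2\langle\mathcal{A}f_s,f_s\rangle\leq-2\lambda\|f_s\|^2$.
Integrate, and use the density of $\mathcal{D}(\mathcal{A})$. Since $\pi(P_\delta u)=\pi(u)$, the estimate can be written as
\begin{equation}\label{eq:decay}
\|P_\delta u\|^2\leq\|u\|^2-2\gamma\Var(u),\qquad u\in\mathcal{L}^2(\pi).
\end{equation}

\subsection{One step of the skeleton chain}

\begin{lemma}\label{lem:step}
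The operator $Tf=P_\delta(e^{\gamma V}f)$ satisfies $\|Tf\|\leq\|f\|$ on $\mathcal{L}^2(\pi)$.
\end{lemma}

\begin{proof}
Let $u=e^{\gamma V}f$. By homogeneity we may assume that $\|u\|=1$. Put $\sigma=\Var(u)^{1/2}$. Both $g$ and $u^2-1$ have mean zero, and $\|u\pm1\|^2=2\pm2\pi(u)$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lecam}
\pi(gu^2)=\pi\big((g-c)(u^2-1)\big)\leq\tfrac12\|u-1\|\,\|u+1\|=\sqrt{1-\pi(u)^2}=\sigma.
\end{equation}
Thus $\pi(Vu^2)\leq2\varepsilon\sigma-\varepsilon^2\leq\sigma^2$. Now \eqref{eq:decay} and $1+x\leq e^x$ give
\begin{equation}\label{eq:step}
\|Tf\|^2\leq1-2\gamma\sigma^2\leq\pi\big((1-2\gamma V)u^2\big)\leq\pi\big(e^{-2\gamma V}u^2\big)=\|f\|^2,
\end{equation}
as claimed.
\end{proof}

\subsection{From the skeleton to the time average}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $0\leq r\leq\delta$, let $S_r=\sum_{k=0}^{n-1}V(X_{r+k\delta})$. By stationarity, the Markov property and Lemma \ref{lem:step},
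\[
\mathbb{E}_\pi\big[e^{\gamma S_r}\big]=\mathbb{E}_\pi\bigg[\prod_{k=1}^{n}e^{\gamma V(X_{k\delta})}\bigg]=\pi(T^n1)\leq\|T^n1\|\leq1.
\]
On the event $A$ we have $\frac1\delta\int_0^\delta S_r\,\dd r=\frac1\delta\int_0^tV(X_s)\,\dd s\geq n\varepsilon^2$. The inequalities of Markov and Jensen therefore yield
\begin{equation}\label{eq:final}
e^{n\gamma\varepsilon^2}\,\mathbb{P}_\pi(A)
\leq\mathbb{E}_\pi\left[\exp\left\{\frac1\delta\int_0^\delta\gamma S_r\,\dd r\right\}\right]
\leq\frac1\delta\int_0^\delta\mathbb{E}_\pi\big[e^{\gamma S_r}\big]\,\dd r\leq1.
\end{equation}
Finally, $n\gamma=\frac n2(1-e^{-2\lambda t/n})\to\lambda t$ as $n\to\infty$.
\end{proof}

\begin{remark}
The same proof gives the form of the bound stated in \cite{GLWY}. If $h=\dd\nu/\dd\pi\in\mathcal{L}^2(\pi)$, then
\[
\mathbb{E}_\nu\big[e^{\gamma S_r}\big]=\big\langle h,P_r(e^{\gamma V}T^{n-1}1)\big\rangle\leq\|h\|\,e^{\gamma\sup|V|}.
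\]
Use this in \eqref{eq:final}, with $\nu$ in place of $\pi$. Since $\gamma\to0$, we obtain $\mathbb{P}_\nu(A)\leq\|h\|e^{-\lambda t\varepsilon^2}$.
\end{remark}

\section{Extensions to Jump Processes}\label{sec:jump}

Countability played no part in Section \ref{sec:proof}. Let $X_t$ now be any time-homogeneous Markov process on a measurable space $(E,\mathcal{B})$ such that $(s,\omega)\mapsto X_s(\omega)$ is jointly measurable. Let $P_t$ be its transition function and $\pi$ an invariant distribution, and set
\[
\rho(\delta)=\sup\left\{\|P_\delta f\|:\ \|f\|\leq1,\ \pi(f)=0\right\}\in[0,1].
\]

\begin{theorem}\label{thm:general}
Let $a<b$, let $g:E\to[a,b]$ be measurable, and let $t,\varepsilon>0$. For every integer $n\geq1$,
\[
\mathbb{P}_{\pi}\left(\frac1t\int_0^t g(X_s)\,\dd s-\pi(g)\geq\varepsilon\right)
\leq\exp\left\{-\frac{n\big(1-\rho(t/n)^2\big)\varepsilon^2}{2(b-a)^2}\right\}.
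\]
If $P_t$ is strongly continuous on $\mathcal{L}^2(\pi)$ and has a spectral gap $\lambda$ in the sense of Definition \ref{def:gap}, then \eqref{eq:main} holds with $\lambda$ in place of $\lambda(Q)$.
\end{theorem}

\begin{proof}
By the definition of $\rho$, inequality \eqref{eq:decay} holds with $\delta=t/n$ and $\gamma=(1-\rho(\delta)^2)/2$. The proofs of Lemma \ref{lem:step} and of \eqref{eq:final} use nothing else about $\gamma$, which gives the first claim. Under the gap assumption, the argument preceding \eqref{eq:decay} shows that $\rho(\delta)\leq e^{-\lambda\delta}$. Letting $n\to\infty$ gives the second claim.
\end{proof}

A jump process with a totally stable, conservative and regular $q$-pair has right-continuous step paths. It is therefore jointly measurable, and its semigroup is strongly continuous on $\mathcal{L}^2(\pi)$. Thus Theorem \ref{thm:general} contains \cite[Theorem 4.1]{LLZ}, without the assumptions that $g$ is continuous and that finitely supported functions are dense in the domain of the Dirichlet form.

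\end{document}
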